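# Cobwebs with Many Goods: Supply, Demand, and the Limits of Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Producers forecast the prices of $N$ perishable goods by averaging past prices with decreasing stepsizes. Shocks are independent and identically distributed. In every state, supply and inverse demand are smooth gradient maps which slope the usual way. We prove that, on a compact convex set and up to a shift of the price level, this places exactly one restriction on the mean price map: its divergence is negative. Forecasts converge almost surely to rational expectations when $N\le 2$, yet three single-product firms can generate the Lorenz system. For $N\ge3$, a supply side gives convergence against every demand side if and only if its shocks reduce to a common yield factor and an additive term. Quantitatively, let shocks distort relative supply slopes by a factor at most $\kappa$, and let supply be at most $L$ times as price sensitive as demand. Then forecasts converge if $L(\sqrt\kappa-1)^2\le4\sqrt\kappa$. For $N\ge4$ this bound is exact.

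*Key words:* cobweb models, adaptive learning, rational expectations, yield risk, stochastic approximation, Sonnenschein–Mantel–Debreu theorem.

## 1. INTRODUCTION

Let $N$ perishable goods be produced with a lag of one period. At time $t$ producers act on a price forecast $x^t\in R^N$. A shock $\xi^t$ is then drawn, quantities $S(x^t,\xi^t)$ reach the market, and the inverse demand $P$ sets the prices

$$p^t=p(x^t,\xi^t):=P(S(x^t,\xi^t),\xi^t).\tag{1}$$

Thereafter the forecast is revised, with stepsize $\lambda_t$, to

$$x^{t+1}=x^t+\lambda_t(p^t-x^t).\tag{2}$$

A forecast is called *rational* if it is a fixed point of the *mean price map* $f(x):=Ep(x,\xi)$.

This is the model of Flåm and Kaniovski [13]. They obtain convergence from hypotheses on $f$, such as monotonicity or, with two goods, a bound on own-price effects. They note that rising supply and falling demand make such hypotheses plausible, but that the reasoning neglects cross effects. With three or more goods they leave room for cycles and chaos. The following questions therefore remain:

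(*) *What do the laws of supply and demand imply about $f$? When do they lead producers to rational expectations?*

We answer these for smooth markets in which, state by state, supply is the gradient of a convex function and inverse demand is the gradient of a concave one.

* The two laws imply $\operatorname{div}f<0$. On a compact convex set, and up to a shift of the price level, they imply *nothing else*. This holds even with linear production plans, independent two-valued yields, and one consumer with fixed tastes (Theorem 1).
* With one or two goods the two laws suffice for convergence (Theorem 3).
* With any number of goods, convergence holds if
$$L(\sqrt\kappa-1)^2\le 4\sqrt\kappa.\tag{3}$$
Here $L$ bounds the slope ratio of the classical cobweb theorem [12], and $\kappa$ measures how unevenly shocks strike producers (Theorem 2). For $N\ge4$, every pair $(\kappa,L)$ violating (3) admits a market with a unique rational forecast which is almost surely not learned (Theorem 5).
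* For $N\ge3$, the same failure occurs, under suitable demand, for *every* supply side not of the form $\vartheta(\xi)s(x)+c(\xi)$. It also occurs, under suitable supply, for *every* shock-free demand that is not affine (Theorem 5).

We also show that, under yield risk, a small change of (2) restores convergence for all $N$, the limits then being yield-weighted mean prices (Theorem 4).

That long averages stabilize the one-good cobweb goes back to Carlson [8]; see also [7], [14]. Expectational stability [11] tests a given equilibrium of a given mean map, whereas we ask which maps can occur. The chaos in [17] comes from a constant stepsize, whereas the failures below occur for every admissible sequence of vanishing stepsizes.

Theorem 1 is in the spirit of the Sonnenschein–Mantel–Debreu theorem [9] and of [5]. Here, however, there are no income effects, and one restriction survives. The closest recent work known to us is that of Tourky and Yannelis [23]. They give two stable economies whose random mixture is unstable under tâtonnement. They also approach equilibria in general economies by repeatedly solving a fitted nonparametric model. Our concern is the averaging rule (2), and our results are characterizations. Borrowed techniques are credited where they are used.

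Section 2 fixes the setting. Section 3 determines the possible dynamics. Sections 4 and 5 treat convergence and its failure, and Section 6 adds some remarks.

## 2. ASSUMPTIONS AND PRELIMINARIES

Positive definite matrices are understood to be symmetric, and $\preceq$ is the associated order. We write $e_n$ for the unit vectors and $\mathbf 1=(1,\dots,1)$. *Smooth* means $C^\infty$ on a neighborhood of the set in question.

**2.1. Stepsizes and Shocks.** The stepsizes $\lambda_t\in\,]0,1]$ are deterministic, with

$$\sum\lambda_t=\infty,\qquad\sum\lambda_t^2<\infty.\tag{4}$$

The shocks $\xi^0,\xi^1,\dots$ are independent copies of a random element $\xi$.

**2.2. Markets.** Prices lie in $X$ and quantities in $Q$. Both are compact convex subsets of $R^N_+$ with nonempty interior. A *supply side* is a map

$$S(x,\xi)=\nabla\pi(x,\xi)\in Q\quad(x\in X),\qquad A(x,\xi):=\nabla^2\pi(x,\xi)\succ0.$$

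A *demand side* is a map

$$P(q,\xi)=\nabla U(q,\xi)\in\operatorname{int}X\quad(q\in Q),\qquad B(q,\xi):=-\nabla^2U(q,\xi)\succ0.$$

Thus buyers maximize $U(q,\xi)-\langle p,q\rangle$. The functions $\pi,U$ are measurable in $\xi$ and smooth on fixed neighborhoods of $X,Q$. Their derivatives of each order, as well as $A^{-1}$ and $B^{-1}$, are uniformly bounded. A *market* consists of a supply side and a demand side. By the chain rule,

$$Df(x)=-E\big[B(S(x,\xi),\xi)\,A(x,\xi)\big].\tag{5}$$

**2.3. Firms and Yields.** The leading example of a supply side is

$$S(x,\xi)=\sum_{j=1}^m\theta_j(\xi)\,s_j(x),\qquad s_j=\nabla\pi_j,\tag{6}$$

with smooth convex $\pi_j$ and bounded positive *yields* $\theta_j$. Firm $j$ fixes its *plan* $s_j(x)$ before its yield is known. The plan maximizes $(E\theta_j)\langle x,z\rangle$ less the cost of $z$, so quadratic costs give affine plans.

We call a market *plain* if it has the form (6) with affine plans, the yields are independent and identically distributed on two values, and demand is free of shocks.

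**2.4. The Problem.** A market is *stable* if, for every $x^0\in X$ and all stepsizes (4), the process (2) converges almost surely to a fixed point of $f$. It is *totally unstable* if $f$ has exactly one fixed point and yet, for every $x^0\in X$ and all stepsizes (4), the process almost surely fails to converge.

Two numbers will matter. Supply has *spread at most* $\kappa\ge1$ if there are a smooth $\pi_0$, with Hessian $A_0\succ0$ on $X$, and numbers $\vartheta(\xi)>0$, such that almost surely

$$\vartheta(\xi)A_0(x)\preceq A(x,\xi)\preceq\kappa\,\vartheta(\xi)A_0(x)\quad\text{for all }x\in X.\tag{7}$$

In (6) this holds, with $\pi_0=\sum\pi_j$, if no firm's yield exceeds $\kappa$ times that of another in the same period. Spread one means

$$S(x,\xi)=\vartheta(\xi)\nabla\pi_0(x)+c(\xi).\tag{8}$$

By analogy with [15] we call (8) the *Gorman form*.

The market has *slope ratio at most* $L$ if no eigenvalue of $B(q,\xi)A(x,\xi)$ exceeds $L$, for any $\xi$, any $x\in X$ and any $q\in\operatorname{conv}S(X,\xi)$. Some finite $L$ always qualifies.

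**2.5. The Differential Equation.** Put $h(x):=f(x)-x$, extended to a smooth field on $R^N$ with compact support. Let $\omega$ be the set of accumulation points of $\{x^t\}$. We use Benaïm's *limit set theorem* [2]: almost surely, $\omega$ is compact, connected, invariant in both time directions, and internally chain recurrent for

$$\dot x=h(x).\tag{9}$$

In particular, almost surely, if $\{x^t\}$ has a limit then that limit is a fixed point.

We also need that unstable fixed points are avoided. Results of this type are due to Pemantle [20] and to Brandière and Duflo [6]. Our noise may be degenerate and our stepsizes irregular, so we include a proof. It compares two coupled trajectories, a device also used in [18].

**Proposition 1.** *Let $\bar x$ be a fixed point of $f$ and let $H=Dh(\bar x)$. Write $R^N=Y^+\oplus Y^-$, where $Y^+$ is the spectral subspace of the eigenvalues of $H$ with positive real part and $Y^-$ is that of the others. If $\Pr\{p(\bar x,\xi)-\bar x\notin Y^-\}>0$, then $\Pr\{x^t\to\bar x\}=0$.*

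**Proof.** Take $c>0$ below the real parts of all eigenvalues belonging to $Y^+$. Lyapunov's equations for $H-cI$ give positive definite quadratic forms $\Gamma^\pm$ on $Y^\pm$ with $\langle\nabla\Gamma^\pm(y),(H-cI)y\rangle=\pm|y|^2$. For $\beta>0$, the form $\Gamma(y):=\Gamma^+(y^+)-\beta\Gamma^-(y^-)$ then satisfies

$$\langle\nabla\Gamma(y),Hy\rangle\ge2c\,\Gamma(y)+\gamma|y|^2\tag{10}$$

for some $\gamma>0$.

Let $\xi'$ be a further independent copy of $\xi$. The $Y^+$-component of $p(\bar x,\xi)-\bar x$ has mean zero and is not almost surely zero, so it is not constant. Hence, for small $\beta,b>0$, the event

$$D_s:=\{\Gamma(p(\bar x,\xi')-p(\bar x,\xi^s))\ge b\}$$

has a probability $a>0$, which does not depend on $s$.

Suppose $\mathcal E:=\{x^t\to\bar x\}$ has positive probability. Let $\tilde x^t$ be the process obtained by replacing the single shock $\xi^s$ with $\xi'$, and put $\mathcal E_s:=\{\tilde x^t\to\bar x\}$. Approximating $\mathcal E$ by events that depend on finitely many shocks gives

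$$\Pr(\mathcal E\cap\mathcal E_s\cap D_s)\to a\Pr(\mathcal E)>0\qquad(s\to\infty).$$

Put $W_t:=D_xp(\bar x,\xi^t)-Df(\bar x)$ and $V_t:=\sum_{k\ge t}\lambda_kW_k$. By (4), $V_t\to0$ almost surely. Fix a small $\varepsilon>0$. The two processes have the same law. So for large $s$ there is an outcome in $\mathcal E\cap\mathcal E_s\cap D_s$ at which $|x^t-\bar x|$, $|\tilde x^t-\bar x|$, $\|V_t\|$ and $\lambda_t$ are at most $\varepsilon$ for all $t\ge s$.

At this outcome $z_t:=\tilde x^t-x^t$ obeys

$$z_{t+1}=z_t+\lambda_t(H+W_t+O(\varepsilon))z_t\qquad(t>s).$$

Since $V_t=V_{t+1}+\lambda_tW_t$, the vectors $y_t:=(I+V_t)z_t$ obey $y_{t+1}=y_t+\lambda_t(H+O(\varepsilon))y_t$. For small $\varepsilon$, (10) gives $\Gamma(y_{t+1})\ge(1+2c\lambda_t)\Gamma(y_t)$. Moreover $\Gamma(y_{s+1})\ge\lambda_s^2(b-O(\varepsilon))>0$. This contradicts $z_t\to0$. □

**2.6. Smoothed Maxima.** We glue convex functions with the regularized maximum [10]

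$$\max\nolimits_\tau(t_1,\dots,t_k):=E\max_i(t_i+\zeta_i),$$

where the $\zeta_i$ are independent with a smooth even density supported in $[-\tau,\tau]$. This function is smooth and convex. Its partial derivatives are nonnegative and sum to one. It equals $t_i$ when $t_i\ge t_j+2\tau$ for all $j\ne i$.

Consequently, if $\psi_1,\dots,\psi_k$ have positive definite Hessians, so has $\max_\tau(\psi_1,\dots,\psi_k)$, and its gradient is a convex combination of the $\nabla\psi_i$.

## 3. ATTAINABLE DYNAMICS

In this section $K\subset R^N$ is compact and convex with nonempty interior. The first step is a decomposition of vector fields.

**Lemma 1.** *Let $F:K\to R^N$ be smooth with $\operatorname{div}F>0$. Then, for some $m\ge N$,*

$$F=\sum_{k=1}^mA_k^{-1}\nabla G_k\quad\text{on }K,\tag{11}$$

*where the $A_k$ are constant positive definite matrices and the $G_k$ are smooth with positive definite Hessians on $K$. If $\partial_nF_n>0$ for every $n$, one may take $m=N$ and $A_n=I-(1-\varepsilon)e_ne_n^T$ for some $\varepsilon\in\,]0,1[$.*

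**Proof.** Extend $F$ smoothly to $R^N$. Suppose first that all $\partial_nF_n>0$ on $K$. Put

$$H_n(y):=\int_0^{y_n}F_n(y_1,\dots,y_{n-1},u,y_{n+1},\dots,y_N)\,du+C\sum_{i\ne n}y_i^2 .$$

Then $\partial_nH_n=F_n$. For large $C$, the Schur complement shows that $\nabla^2H_n\succ0$ on $K$. For small $\varepsilon$ the same is true of

$$\tilde H_n:=\frac1{1-\varepsilon}\Big(H_n-\frac{\varepsilon}{1-\varepsilon+N\varepsilon}\sum_iH_i\Big).$$

These functions satisfy $(1-\varepsilon)\tilde H_j+\varepsilon\sum_n\tilde H_n=H_j$. Since $\varepsilon A_n^{-1}=\varepsilon I+(1-\varepsilon)e_ne_n^T$, the $j$-th component of $\sum_nA_n^{-1}\nabla(\varepsilon\tilde H_n)$ is $\partial_jH_j=F_j$. This proves the last assertion, and also the case $N=1$.

The form (11) is preserved by sums and by orthogonal changes of coordinates. So it suffices to split a general $F$ into fields each of whose Jacobians has positive diagonal in some fixed orthonormal basis.

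Choose $\sigma>0$ with $\operatorname{div}F>3N\sigma$ on $K$, and a polynomial field $W$ with $\|DF-DW\|<\sigma$ on $K$. Let $u$ be a polynomial with $\partial_1u=\operatorname{div}W-2N\sigma$. Then $\partial_1u>0$ on $K$, and $Z:=W-2\sigma y-ue_1$ is a divergence-free polynomial field.

As Andersén [1] observed, such a field is a finite sum of shears:

$$Z(y)=\sum_{i=1}^l\langle a_i,y\rangle^{d_i}\,b_i,\qquad\langle a_i,b_i\rangle=0.$$

To see this, treat each homogeneous part separately. If $Z$ is homogeneous of degree $d$, put $Z_{ij}:=(Z_iy_j-Z_jy_i)/(d+N-1)$. Euler's identity gives

$$Z=\sum_{i<j}\big(\partial_jZ_{ij}\,e_i-\partial_iZ_{ij}\,e_j\big).$$

Each $Z_{ij}$ is a linear combination of powers $\langle a,y\rangle^{d+1}$, and each power contributes a shear.

Allowing a zero shear so that $l\ge1$, we now have

$$F=\big[F-W+\sigma y+ue_1\big]+\sum_{i=1}^l\Big[\langle a_i,y\rangle^{d_i}b_i+\frac\sigma l\,y\Big].$$

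The Jacobian of the first bracket has positive diagonal in the standard basis. That of the $i$-th summand has all diagonal entries equal to $\sigma/l$ in any orthonormal basis with $b_i$ along an axis. □

Say that a market *realizes* a map $g:K\to R^N$ *at price level* $r$ if $K+r\mathbf 1\subset X$ and

$$f(y+r\mathbf 1)=g(y)+r\mathbf 1\quad\text{for all }y\in K.$$

In the variable $y=x-r\mathbf 1$, equation (9) then reads $\dot y=g(y)-y$ on $K$.

**Theorem 1.** *(What supply and demand imply) Let $g:K\to R^N$ be smooth.*

*(a) Some market realizes $g$ at some price level if and only if $\operatorname{div}g<0$ on $K$. In that case a plain market does so, at every sufficiently high price level.*

*(b) Some market with diagonal $A(x,\xi)$ realizes $g$ at some price level if and only if $\partial_ng_n<0$ on $K$ for all $n$. In that case a plain market with $N$ single-product firms does so, at every sufficiently high price level.*

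*(c) These plain markets can be chosen so that the values of $p(x,\cdot)$ affinely span $R^N$ for every $x$. If $K$ is a ball centered at $0$ and $\langle g(y)-y,y\rangle<0$ on its boundary, one can also ensure that $\omega\subset K+r\mathbf 1$ almost surely, for every $x^0\in X$ and all stepsizes (4).*

**Proof.** Necessity follows from (5). Indeed $\operatorname{tr}(BA)>0$, and $(BA)_{nn}=B_{nn}A_{nn}>0$ when $A$ is diagonal. For sufficiency, apply Lemma 1 to $F:=-g-\sigma y$, with $\sigma>0$ small.

*Step 1: the firms.* There will be $m$ firms. Their yields $\theta_j$ are independent, and equal to $\varepsilon$ or $1$ with equal probabilities. The plan of firm $j$ will have slope $T_j$, so supply in state $\theta$ has slope $A_\theta:=\sum_j\theta_jT_j$.

In case (b), take $T_n:=e_ne_n^T$ and the $\varepsilon$ of Lemma 1. Then $A_\theta=A_n$ in the state where firm $n$ alone has the low yield. In case (a), take $\varepsilon$ so small that all the matrices

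$$T_k:=\frac1{1-\varepsilon}\Big(A_k-\frac\varepsilon{1-\varepsilon+m\varepsilon}\sum_jA_j\Big)$$

are positive definite. Then $A_\theta=A_k$ in the state where firm $k$ alone has the high yield.

In both cases every $A_\theta$ is positive definite, and each index $k$ has its own designated state. Put $G_\theta(y):=\frac\sigma2\langle y,A_\theta y\rangle$, adding $2^mG_k(y)$ when $\theta$ is the state designated for $k$. Then

$$-E\big[A_\theta^{-1}\nabla G_\theta(y)\big]=g(y)\quad\text{on }K.\tag{12}$$

*Step 2: extension.* Choose a bounded open $\mathcal O\supset K$ on whose closure all $G_\theta$ have positive definite Hessians. There is a smooth $\rho$ on $R^N$, with positive definite Hessian and bounded gradient, which is negative on $K$ and positive on $\partial\mathcal O$. To obtain it, take a regularized maximum of finitely many affine functions separating $K$ from the points of $\partial\mathcal O$, and add a small multiple of $\sqrt{1+|y|^2}$.

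Replace $G_\theta$ by $\max_1(G_\theta,\Lambda\rho)$ in $\mathcal O$ and by $\Lambda\rho$ outside. For large $\Lambda$ this changes nothing near $K$. The new $G_\theta$ is smooth on $R^N$, with positive definite Hessian and bounded gradient. Use (12) to extend $g$ to a bounded smooth map on $R^N$.

If $K$ is a ball of radius $a$ as in (c), make one more change. By continuity, $\langle g(y)-y,y\rangle<0$ in some shell $a\le|y|\le a'$ with $a'>a$. Let $\chi$ be smooth and convex, zero up to $a$, with positive and bounded derivative beyond $a$. Add $\Lambda'\chi(|y|)$ to every $G_\theta$. This lowers $\langle g(y),y\rangle$ by at least a fixed positive multiple of $\Lambda'\chi'(|y|)|y|$. For large $\Lambda'$ we obtain

$$\langle g(y)-y,y\rangle<0\quad\text{whenever }|y|\ge a.\tag{13}$$

*Step 3: one utility function for all states.* Put $\Phi_\theta(z):=G_\theta(A_\theta^{-1}z)$, and let $\ell$ bound all $|\nabla\Phi_\theta|$. Choose vectors $c_1,\dots,c_m$ spanning $R^N$ such that the $2^m$ points $c_\theta:=\sum_j\theta_jc_j$ are distinct. In case (a) generic strictly positive vectors will do. In case (b) take $c_n=e_n$. Let $\bar c:=Ec_\theta$.

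Fix $C$ with $C|c_\theta-c_{\theta'}|>2\ell$ for all $\theta\ne\theta'$. Let $r$ exceed both $\ell+C\max_\theta|c_\theta-\bar c|$ and $\max_K|y|$, and put $X:=[0,2r]^N$. With $R$ still to be chosen, define

$$s_j(x):=T_j(x-r\mathbf 1)+Rc_j,$$

$$\psi_\theta(q):=\Phi_\theta(q-Rc_\theta)+C\big(\langle c_\theta,q\rangle-\tfrac R2|c_\theta|^2\big),$$

$$U(q):=\langle r\mathbf 1+C\bar c,q\rangle-\max\nolimits_1\big((\psi_\theta(q))_\theta\big).$$

By 2.6, $U$ has negative definite Hessian, and $\nabla U$ takes its values in $\operatorname{int}X$.

Write $y=x-r\mathbf 1$. Supply in state $\theta$ is $q=Rc_\theta+A_\theta y$. At that point, for $\theta'\ne\theta$,

$$\psi_\theta(q)-\psi_{\theta'}(q)\ge R\,|c_\theta-c_{\theta'}|\Big(\tfrac C2|c_\theta-c_{\theta'}|-\ell\Big)-O(1),$$

where $O(1)$ is bounded uniformly in $R$ and $x\in X$. Take $R$ so large that these differences exceed $2$ and all plans are nonnegative on $X$. Let $Q\subset R^N_+$ be a box containing all supplies. We have built a plain market in which

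$$p(x,\theta)=r\mathbf 1-A_\theta^{-1}\nabla G_\theta(y)-C(c_\theta-\bar c)\qquad(x\in X).$$

By (12) it realizes $g$.

*Step 4: assertion (c).* The points $c_\theta$ affinely span $R^N$, and the middle term above is bounded by $\ell$. So the prices affinely span $R^N$ too, provided $C$ was taken large enough. Finally, $\omega$ is compact and invariant, so $\langle g(y)-y,y\rangle=0$ at a point of $\omega$ where $|y|$ is largest. By (13), $|y|<a$ there. □

In particular, after multiplication by a large constant, every smooth field on $K$ with negative divergence is the field $h$ of a plain market. The next result spells out some consequences for the random process.

**Corollary 1.** *(Cycles and chaos) Each of the following occurs, after a shift of the price level, in a plain market with $N$ single-product firms, for every $x^0$ and all stepsizes (4).*

*(i) Let $N\ge2$, and let $v$ be any smooth field on the unit ball of $R^{N-1}$ which points strictly inward on the boundary. Then (9) has an invariant $(N-1)$-dimensional ball on which it is a copy of $v$, and this ball contains $\omega$ almost surely.*

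*(ii) For $N=3$: almost surely $\omega$ is a circle containing no rational forecast.*

*(iii) For $N=3$: on a ball which almost surely contains $\omega$, (9) is the Lorenz system at double speed, and $\{x^t\}$ almost surely fails to converge.*

**Proof.** (i) We add a contracting direction, as Smale [22] did for competing species. Identify $R^{N-1}$ with the orthogonal complement of $e:=\mathbf 1/\sqrt N$. Write $y=y'+ze$ and put $g(y):=y+v(y')-\Lambda ze$. For large $\Lambda$ we have $\partial_ng_n<0$ on the unit ball, and $\langle v(y'),y'\rangle-\Lambda z^2<0$ on its boundary. Apply Theorem 1(b) and (c). Since $\dot z=-\Lambda z$, the compact invariant set $\omega$ lies in $\{z=0\}$.

(ii) In complex notation take $v(w)=(\frac14-|w|^2+i)w$. Its chain recurrent set consists of the origin and the periodic orbit $|w|=\frac12$. Proposition 1 excludes the origin.

(iii) With the origin moved to $(0,0,38)$, the classical Lorenz field at double speed is

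$$g(y)-y=2\big(10(y_2-y_1),\;-10y_1-y_2-y_1y_3,\;y_1y_2-\tfrac83(y_3+38)\big).$$

It points inward on a large sphere, and every $\partial_ng_n$ is negative. Its three equilibria are linearly unstable. Apply Theorem 1(b), (c) and Proposition 1. □

## 4. CONVERGENCE

By Theorem 1, a stability theorem for many goods needs more than the signs of the slopes. The following bound on their sizes suffices.

**Theorem 2.** *(A cobweb theorem for any number of goods) A market has a unique rational forecast, and is stable, in each of the following cases:*

*(a) it has spread at most $\kappa$ and slope ratio at most $L$, where $L(\sqrt\kappa-1)^2\le4\sqrt\kappa$;*

*(b) $P(q,\xi)=a(\xi)-Bq$ with a constant matrix $B$.*

**Proof.** Let $\bar x$ be a fixed point of $f$, which exists by Brouwer's theorem. In case (a) take $\pi_0$ from (7). In case (b) take $\pi_0:=E\pi(\cdot,\xi)$. We use the Bregman distance

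$$V(x):=\pi_0(x)-\pi_0(\bar x)-\langle\nabla\pi_0(\bar x),x-\bar x\rangle,$$

and claim that

$$\langle\nabla V(x),h(x)\rangle<0\quad\text{for }x\ne\bar x.\tag{14}$$

Put $z:=x-\bar x$. Let $\bar A_0$ and $\bar A$ be the averages of $A_0$ and $A(\cdot,\xi)$ over the segment $[\bar x,x]$. Let $\bar B$ be the average of $B(\cdot,\xi)$ over $[S(\bar x,\xi),S(x,\xi)]$. Then $\nabla V(x)=\bar A_0z$ and $p(x,\xi)-p(\bar x,\xi)=-\bar B\bar Az$. Hence

$$\langle\nabla V(x),h(x)\rangle=-E\langle\bar A_0z,\bar B\bar Az\rangle-w,\qquad w:=\langle z,\bar A_0z\rangle>0.\tag{15}$$

In case (b) the expectation equals $\langle\bar A_0z,B\bar A_0z\rangle>0$, and (14) follows.

In case (a), fix $q\in\operatorname{conv}S(X,\xi)$. Averaging $A(\cdot,\xi)\preceq LB(q,\xi)^{-1}$ and inverting gives $B(q,\xi)\preceq L\bar A^{-1}$. Averaging over $q$ shows that $C:=\bar A^{1/2}\bar B\bar A^{1/2}/L$ satisfies $0\prec C\preceq I$.

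Put $a:=\bar A^{-1/2}\bar A_0z$ and $b:=\bar A^{1/2}z$. Then $\langle a,b\rangle=w$ and $\langle\bar A_0z,\bar B\bar Az\rangle=L\langle a,Cb\rangle$. By (7), the matrix $\bar A_0^{-1/2}\bar A\bar A_0^{-1/2}$ has condition number at most $\kappa$. Kantorovich's inequality for this matrix and the vector $\bar A_0^{1/2}z$ gives

$$|a||b|\le\frac{\kappa+1}{2\sqrt\kappa}\,w.$$

Let $\hat a,\hat b$ be the unit vectors along $a,b$. Since $w>0$ we have $\hat a+\hat b\neq0$, so

$$4\langle\hat a,C\hat b\rangle=\langle\hat a+\hat b,C(\hat a+\hat b)\rangle-\langle\hat a-\hat b,C(\hat a-\hat b)\rangle>-|\hat a-\hat b|^2.$$

Therefore

$$-L\langle a,Cb\rangle<\frac L2\big(|a||b|-w\big)\le\frac{L(\sqrt\kappa-1)^2}{4\sqrt\kappa}\,w\le w.$$

With (15) this proves (14), and thereby uniqueness.

By Taylor's formula,

$$E[V(x^{t+1})\mid\xi^0,\dots,\xi^{t-1}]\le V(x^t)+\lambda_t\langle\nabla V(x^t),h(x^t)\rangle+O(\lambda_t^2).$$

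The Robbins–Siegmund lemma [21] shows that almost surely $V(x^t)$ converges and $\sum\lambda_t|\langle\nabla V(x^t),h(x^t)\rangle|<\infty$. By (4) and (14), a subsequence tends to $\bar x$. Thus $V(x^t)\to0$, and $x^t\to\bar x$. □

For example, if yields in one period never differ by more than a factor $2$, then $L\le32$ suffices. For a factor $4$ the bound is $L\le8$. Supply of Gorman form is stable against every demand side.

With at most two goods no bound is needed. That limit sets of planar, area-contracting stochastic approximations consist of equilibria is due to Benaïm and Hirsch [3], [4]. We add convergence to a single point, so that equilibria need not be isolated.

**Theorem 3.** *(One or two goods) If $N\le2$, every market is stable.*

**Proof.** For $N=1$, $f$ decreases, and (14) holds with $V=(x-\bar x)^2$.

Let $N=2$. By (5), $\operatorname{div}h<0$ on $X$, so no nonempty open subset of $X$ is invariant under (9). The interior of $\omega$, and any bounded component of its complement, would be such a set. Hence $\omega$ is nowhere dense and does not separate the plane. By Hirsch and Pugh [16], an internally chain recurrent continuum of a planar flow with these two properties consists of stationary points. So almost surely $\omega\subset Z:=\{x\in X:h(x)=0\}$. Note that $Z\subset\operatorname{int}X$.

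Call $\bar x\in Z$ an *arc point* if, for a component $v$ of $h$ with $\nabla v(\bar x)\ne0$, the sets $Z$ and $\{v=0\}$ coincide near $\bar x$. Since $Dh\ne0$, the set $Z$ is everywhere locally contained in such a curve $\{v=0\}$. A continuum with more than one point contains arbitrarily small continua with more than one point. So, unless it is a singleton, $\omega$ contains a subarc of such a curve, and hence an arc point.

Near an arc point $\bar x$ we can write $h=vw$ with a smooth field $w$, and $\langle\nabla v,w\rangle=\operatorname{div}h\neq0$ at $\bar x$. The flow-box theorem gives a smooth $u$ with $u(\bar x)=0$, $\nabla u\neq0$ and $\langle\nabla u,w\rangle=0$ near $\bar x$. Thus $(u,v)$ is a chart in which $\langle\nabla u,h\rangle=0$. Shrinking the chart, we may suppose that $u$ is smooth on the whole plane.

Choose a compact box $\mathcal B=\{|u|\le2a,\ |v|\le2a\}$ in the chart, and call $\{|u|<a,\ |v|<a\}$ its core. Countably many cores cover all arc points. For each of the corresponding boxes the series

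$$\sum_t1_{\{x^t\in\mathcal B\}}\big(u(x^{t+1})-u(x^t)\big)=\sum_t1_{\{x^t\in\mathcal B\}}\big(\lambda_t\langle\nabla u(x^t),p^t-f(x^t)\rangle+O(\lambda_t^2)\big)$$

converges almost surely, by (4) and the martingale convergence theorem.

Suppose $\omega$ meets the core of $\mathcal B$. From some time on, all sums of consecutive terms of the series are smaller than $a$ in modulus, $|h(x^t)|<a$, and a step from $\mathcal B$ cannot leave the chart. After its next visit to the core the process remains in $\mathcal B$, by induction. Then $u(x^t)$ converges and $v(x^t)\to0$. So $\omega$ is a singleton in this case as well. □

The instability in Section 3 arises because firms disregard the covariance between prices and their own yields. As Newbery and Stiglitz [19] stress, the price relevant to such a firm is $E[\theta_jp]/E\theta_j$. It can always be learned, by multiplying the stepsize with the firm's current yield.

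**Theorem 4.** *(Yield-weighted forecasts) Consider any market of the form (6), normalized so that $\theta_j\le1$. Let firm $j$ start from any $x_j^0\in X$ and update its own forecast by*

$$x_j^{t+1}=x_j^t+\lambda_t\theta_j(\xi^t)(p^t-x_j^t),\qquad p^t=P\Big(\sum_i\theta_i(\xi^t)s_i(x_i^t),\,\xi^t\Big).$$

*Then almost surely $x_j^t\to\bar x_j$ for all $j$, where*

$$\bar x_j=\frac{E[\theta_j\bar p]}{E\theta_j},\qquad\bar p=P(\bar q,\xi),\qquad\bar q=\sum_i\theta_is_i(\bar x_i).\tag{16}$$

**Proof.** Brouwer's theorem gives a solution of (16) in $(\operatorname{int}X)^m$. Let $V_j$ be the Bregman distance of $\pi_j$ from $\bar x_j$, and put $V:=\sum_jV_j(x_j)$. With $q=\sum_i\theta_is_i(x_i)$, the derivative of $V$ along the mean increment is

$$E\langle q-\bar q,P(q,\xi)-P(\bar q,\xi)\rangle-\sum_j(E\theta_j)\langle s_j(x_j)-s_j(\bar x_j),x_j-\bar x_j\rangle.$$

The first term is nonpositive. By convexity, the $j$-th inner product in the sum is at least $V_j(x_j)$. So the derivative is at most $-(\min_jE\theta_j)V$, and $V\to0$ almost surely by [21].

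If $V_j(x)=0$, every point of $[\bar x_j,x[$ is an interior minimizer of $V_j$, whence $s_j(x)=s_j(\bar x_j)$ by continuity. Therefore all plans converge to $s_j(\bar x_j)$. The error $z_t:=x_j^t-\bar x_j$ now satisfies

$$z_{t+1}=(1-\lambda_tE\theta_j)z_t+\lambda_t\,o(1)+\lambda_t\epsilon_t,$$

with bounded martingale differences $\epsilon_t$. Since $\sum\lambda_t\epsilon_t$ converges and $\sum\lambda_t=\infty$, it follows that $z_t\to0$. □

In the limit each plan maximizes true expected profit. The $\bar x_j$ need not be fixed points of $f$.

## 5. DIVERGENCE

We return to rule (2) and show how close Theorem 2 is to being necessary. Call a real matrix *spiralling* if it has no eigenvalue in $]-\infty,0]$ and has some eigenvalue with real part below $-1$. This is an open condition.

**Lemma 2.** *Let $N\ge3$, and let $A_1,A_2$ be positive definite and not proportional. Then there are positive definite $B_1,B_2$ such that $A_1B_1+A_2B_2$, and hence its transpose $B_1A_1+B_2A_2$, is spiralling.*

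**Proof.** Replacing $A_i$ by $A_1^{-1/2}A_iA_1^{-1/2}$ and $B_i$ by $A_1^{1/2}B_iA_1^{1/2}$ changes the sum by a similarity. So let $A_1=I$. Since $A_2$ is not scalar, there is an orthonormal basis in which $A_2e_N=ae_N+be_1$, with $a>0$ and $b\ne0$. Put

$$J:=\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus I_{N-3},\qquad k:=-\frac{1+a}{b}(4e_1+6e_2),$$

$$B_1:=J\oplus(R^2),\qquad B_2:=(Re_N+k/R)(Re_N+k/R)^T,$$

where $R$ is a large number. Both matrices are positive semidefinite. Splitting off the last coordinate, as $R\to\infty$,

$$M:=B_1+A_2B_2=\begin{pmatrix}J+be_1k^T+o(1)&R^2be_1+O(1)\\ ak^T+o(1)&(1+a)R^2+O(1)\end{pmatrix}.$$

By the Schur complement, $\det(M-\zeta I)/((1+a)R^2)$ converges, locally uniformly in $\zeta$, to $\det(J'-\zeta I)$, where

$$J'=J+\frac b{1+a}e_1k^T=\begin{pmatrix}-3&-5\\1&1\end{pmatrix}\oplus I_{N-3}.$$

So $N-1$ eigenvalues of $M$ tend to $-1\pm i,1,\dots,1$. By the trace, the real part of the remaining one tends to $+\infty$. Hence $2M$ is spiralling for large $R$. Double $B_1$ and $B_2$, and add a small multiple of $I$ to each. □

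**Lemma 3.** *Let $N\ge2$. If two smooth functions on an open convex set have positive definite Hessians $A_0(x)$ and $\vartheta(x)A_0(x)$, then $\vartheta$ is constant.*

**Proof.** Symmetry of third derivatives gives $(\partial_k\vartheta)A_0e_j=(\partial_j\vartheta)A_0e_k$. For $j\ne k$ the vectors $A_0e_j$ and $A_0e_k$ are linearly independent. □

**Theorem 5.** *(Total instability)*

*(a) Let $N\ge3$. Every supply side that is not of Gorman form makes a totally unstable market with some demand side. If $\xi$ takes finitely many values, that demand side can be chosen free of shocks.*

*(b) Let $N\ge3$. Every shock-free demand side that is not affine makes a totally unstable market with some supply side having finitely many states.*

*(c) Let $N\ge4$, $\kappa\geq1$ and $L(\sqrt\kappa-1)^2>4\sqrt\kappa$. Then some market with spread at most $\kappa$ and slope ratio at most $L$ is totally unstable. It has $N$ single-product firms with linear plans, two states, and no demand shocks.*

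**Proof.** We first describe a device that creates local instability without creating further fixed points.

*Step 1: flattened quadratics.* For $B\succ0$, $0<\eta<\frac12$ and $\delta>0$, put

$$\varphi_B(z):=\frac{\delta^2}{2-2\eta}\Big(1+\frac{\langle z,Bz\rangle}{\delta^2}\Big)^{1-\eta},\qquad\nabla\varphi_B(z)=\Big(1+\frac{\langle z,Bz\rangle}{\delta^2}\Big)^{-\eta}Bz.$$

Differentiating once more gives $0\prec\nabla^2\varphi_B\preceq B$ and $\nabla^2\varphi_B(0)=B$. For fixed $\eta$, both $\varphi_B$ and $\nabla\varphi_B$ tend to zero with $\delta$, uniformly for bounded $z$ and for $B$ in a compact set of positive definite matrices.

We shall construct markets, depending on $\eta$ and $\delta$, with a point $\bar x$ and a spiralling matrix $M$ such that $Df(\bar x)=-M$ and

$$f(\bar x+y)=\bar x-\alpha(y)\big[My+O(\eta+|y|)\,|y|\big],\qquad\alpha(y):=(1+|y|^2/\delta^2)^{-\eta}.\tag{17}$$

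Here $\bar x$, $M$ and the constant in $O(\cdot)$ will not depend on $\eta$ or $\delta$.

Granted (17), the fixed point is unique once first $\eta$ and then $\delta$ are small. Indeed, $I+\alpha M$ is invertible for all $\alpha\in[0,1]$, so $|(I+\alpha M)y|\ge c|y|$ with a fixed $c>0$. A fixed point $\bar x+y$ therefore satisfies $c|y|\le O(\eta+|y|)|y|$. It also satisfies $|y|\le\sup_X|f-\bar x|$, and by (17) this bound tends to zero with $\delta$. Hence $y=0$.

Moreover $Dh(\bar x)=-M-I$ has an eigenvalue with positive real part. So $Y^-$ in Proposition 1 is a proper subspace, determined by $M$. The market is then totally unstable provided

$$\Pr\{p(\bar x,\xi)-\bar x\notin Y^-\}>0.\tag{18}$$

*Step 2: assertion (a), with demand shocks allowed.* There is $\bar x\in\operatorname{int}X$ at which $A(\bar x,\xi)$ is not almost surely proportional to one fixed matrix. Otherwise, by continuity and a countable dense set of points $x$, the Hessians $A(x,\xi)$ for $\xi$ outside one null set would be mutually proportional at every $x$. Lemma 3 would then give (8).

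Write $A_\xi:=A(\bar x,\xi)$. The support of its law contains non-proportional matrices $A_1,A_2$. Take $B_1,B_2$ from Lemma 2. Let $\Xi_1,\Xi_2$ be the events that $A_\xi$ lies in small disjoint neighborhoods of $A_1,A_2$. Put $B_\xi:=B_i/\Pr(\Xi_i)$ on $\Xi_i$, and $B_\xi:=\varepsilon I$ elsewhere. For small neighborhoods and small $\varepsilon$, the matrix $M:=E[B_\xi A_\xi]$ is spiralling.

Choose a short vector $d\notin Y^-$, and define

$$P(q,\xi):=\bar x+\big(1_{\Xi_1}-\Pr(\Xi_1)\big)d-\nabla\varphi_{B_\xi}\big(q-S(\bar x,\xi)\big).\tag{19}$$

For small $\delta$ this is a demand side. It satisfies (18), and $Df(\bar x)=-M$.

The vector $z:=S(\bar x+y,\xi)-S(\bar x,\xi)$ equals $A_\xi y+O(|y|^2)$, and $\langle z,B_\xi z\rangle/|y|^2$ lies between two positive constants. Hence

$$(1+\langle z,B_\xi z\rangle/\delta^2)^{-\eta}=\alpha(y)(1+O(\eta)),$$

and (17) follows.

*Step 3: removing the demand shocks.* Let there be finitely many states, all of positive probability. The admissible points $\bar x$ in Step 2 form a nonempty open set. Choose one outside the boundaries of the closed sets $\{x:S(x,\xi)=S(x,\xi')\}$; these boundaries are nowhere dense. States with the same supply at $\bar x$ then have the same $A_\xi$, and so the same $B_\xi$.

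Let $q_1,\dots,q_m$, with $m\ge2$, be the distinct values of $S(\bar x,\xi)$. Let $\varphi_k$ be the function $\varphi_{B_\xi}$ belonging to $q_k$. Put $l_k(q):=\langle c_k,q\rangle-\frac12|c_k|^2$. If $c_k=q_k$ for all $k$, then $l_k(q_k)-l_j(q_k)=\frac12|q_k-q_j|^2$. So we can choose $c_k$ near $q_k$, and $\tau>0$, such that $c_1-c_2\notin Y^-$ and

$$q_k\in\mathcal N_k:=\{q:\ l_k(q)>l_j(q)+3\tau\text{ for all }j\ne k\}.$$

Let $\bar c$ be the mean of the $c_k$ under the probabilities of the $q_k$. Put $C:=2+\max_k|c_k-\bar c|$. Take $\sigma>0$ so small that the ball $X':=\{|x-\bar x|\le C\sigma\}$ lies in $X$, and $S(X',\xi)\subset\mathcal N_k$ whenever $S(\bar x,\xi)=q_k$. Define

$$U(q):=\langle\bar x+\sigma\bar c,q\rangle-\max\nolimits_{\sigma\tau}\Big(\big(\varphi_k(q-q_k)+\sigma l_k(q)\big)_k\Big).$$

For small $\delta$ we have $0\le\varphi_k(q-q_k)\le\sigma\tau$ and $|\nabla\varphi_k(q-q_k)|\le\sigma$ on $Q$. By 2.6, $P:=\nabla U$ is then a demand side with values in $\operatorname{int}X'$, and

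$$P(q)=\bar x-\sigma(c_k-\bar c)-\nabla\varphi_k(q-q_k)\quad\text{on }\mathcal N_k\cap Q.\tag{20}$$

All fixed points of the new $f$ lie in $X'$. There, by (20), it coincides with the mean price map of (19). So $\bar x$ is the only fixed point, and $Df(\bar x)=-M$. Condition (18) holds because $c_1-c_2\notin Y^-$.

*Step 4: assertion (b).* By Lemma 3, applied to $-U$ and a quadratic, there are $q_1,q_2\in\operatorname{int}Q$ with $B(q_1)$ and $B(q_2)$ not proportional. Since $P$ is an open map on $\operatorname{int}Q$, we can add interior points $q_3,\dots,q_m$ such that the prices $P(q_k)$ affinely span $R^N$.

Let the states $k=1,\dots,m$ be equally likely. By Lemma 2, with the roles of the matrices exchanged, there are $A_k\succ0$ for which $M:=\frac1m\sum_kB(q_k)A_k$ is spiralling; take $A_3,\dots,A_m$ small. Put

$$\bar x:=\frac1m\sum_kP(q_k),\qquad S(x,k):=q_k+\nabla\varphi_{A_k}(x-\bar x).$$

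For small $\delta$ this is a supply side. It satisfies (18), and $Df(\bar x)=-M$. With $z:=\nabla\varphi_{A_k}(y)=\alpha(y)(1+O(\eta))A_ky$ we have $P(q_k+z)=P(q_k)-B(q_k)z+O(|z|^2)$. This gives (17).

*Step 5: assertion (c).* Choose $L'<L$ which still violates (3); note that $\kappa>1$. Identify $R^4$ with $\mathbb C^2$, so that Hermitian matrices become real symmetric ones. Put

$$A_1:=\operatorname{diag}(1,\kappa),\qquad A_2:=\operatorname{diag}(\kappa,1),\qquad B_k:=L'A_k^{-1/2}w_kw_k^*A_k^{-1/2},$$

where $w_1=(1,e^{-i\phi})/\sqrt2$ and $w_2=(1,e^{i\phi})/\sqrt2$. Each $B_kA_k$ has eigenvalues $L'$ and $0$, and

$$\tfrac12(B_1A_1+B_2A_2)=\frac{L'}2\begin{pmatrix}1&\mu\\\mu&1\end{pmatrix},\qquad\mu:=\tfrac12\Big(\sqrt\kappa\,e^{i\phi}+\frac{e^{-i\phi}}{\sqrt\kappa}\Big).$$

As a real matrix, this has the eigenvalues $\frac{L'}2(1\pm\mu)$ and their conjugates. For small $\phi>0$ none of them is real. As $\phi\to0$,

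$$\frac{L'}2(1-\mu)\to-\frac{L'(\sqrt\kappa-1)^2}{4\sqrt\kappa}<-1.$$

So the matrix is spiralling for small $\phi>0$.

Extend $A_k$ by the identity and $B_k$ by zero to $R^N$, and add $\varepsilon I$ to each $B_k$. For small $\varepsilon$, the $B_k$ are positive definite, $M:=\frac12(B_1A_1+B_2A_2)$ is spiralling, and no eigenvalue of $B_kA_k$ exceeds $L$.

Let the two states be equally likely. Put $S(x,k):=A_kx$, with $X=[0,2]^N$, $Q=[0,2\kappa]^N$ and $\bar x=\mathbf 1$. This describes single-product firms with yields $1$ or $\kappa$, so the spread is at most $\kappa$. The two supplies at $\bar x$ differ. Hence the constructions (19) and (20), with these $B_k$, give a totally unstable market without demand shocks.

Finally, replace $X$ by $X'$, whose interior contains all prices. The fixed point remains unique and Proposition 1 still applies. The convex set $S(X',k)$ lies in $\mathcal N_k$, where $B(q)\preceq B_k$ by (20). So the slope ratio is at most $L$. □

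Theorems 2 and 5 combine into three equivalences.

**Corollary 2.** *(Exact conditions for stability)*

*(i) For $N\ge3$, a supply side is stable against all demand sides if and only if it has Gorman form.*

*(ii) For $N\ge3$, a shock-free demand side is stable against all supply sides if and only if it is affine.*

*(iii) For $N\ge4$, all markets with spread at most $\kappa$ and slope ratio at most $L$ are stable if and only if $L(\sqrt\kappa-1)^2\le4\sqrt\kappa$.* □

## 6. CONCLUDING REMARKS

The two-good theorem of [13] rests on negative divergence. In the sense of Theorem 1, that property is all that the laws of supply and demand provide. It settles the planar case, and it leaves room for arbitrary smooth dynamics in $N-1$ dimensions.

Cross effects alone do no harm, since every market without shocks is stable by Theorem 2. Instability requires shocks that strike producers unevenly, together with demand slopes that vary with the state or with the harvest. Inequality (3) says how much of this a market can bear. Under yield risk, Theorem 4 removes the difficulty by a rule that uses only prices and the firm's own yield.

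Some limits should be kept in mind. We have assumed smooth primitives, independent shocks over time, and no income effects. Theorem 1 permits a shift of the price level, and its part (a) gives no bound on the number of firms. For $N=3$ we have proved that (3) is sufficient and that some restriction is necessary, but we have not determined the exact threshold.
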